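# Who Should Get a Scarce Treatment? Exact Minimax Regret and the Optimality of Empirical Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kitagawa and Tetenov (2018) proved that Empirical Welfare Maximization (EWM) has the minimax rate of regret. They asked whether it also has the smallest asymptotic maximum regret, whether it is admissible, and whether it is Bayes. This paper answers the first question for treatments that can be given only to a small share $K$ of the population. As $K\to0$, for every VC class of policies and every known covariate distribution, minimax regret equals the expected maximum of the noise in the welfare estimates, to first order, and EWM attains it. When the covariate distribution is unknown, EWM with rationing attains the exact minimax constant. That constant depends on a count of small eligibility sets. For linear eligibility scores in $d\ge2$ covariates, minimax regret is asymptotic to $\bar\sigma\sqrt{2\lfloor d/2\rfloor K\log(1/K)/n}$, where $\bar\sigma^2$ is the largest variance of the inverse propensity score. Without a capacity constraint, the other two questions are answered at every sample size: EWM is admissible, and it is Bayes for a proper prior.

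## 1 Introduction

Many programs can serve only a small share of the people who might benefit. The policy maker must then pick one small group out of many, using an experiment that contains few members of each. Some group will look good by chance. This paper asks how much welfare must be lost in this situation, and whether any procedure loses less than choosing the group that looks best.

The framework is that of Kitagawa and Tetenov (2018), hereafter KT. The data are $n$ independent copies of $(Y,D,X)$: an outcome, a binary treatment, and covariates. The propensity score $e(x)$ is known, and $\tau(x)=E[Y_1-Y_0\mid X=x]$. The score

$$S=\frac{YD}{e(X)}-\frac{Y(1-D)}{1-e(X)}$$

has conditional mean $\tau(X)$.

At most a share $K$ of the population can be treated. As in KT's Remark 2.1, an oversubscribed treatment is rationed by lottery. If the set $G$ is declared eligible, a person with covariates $x$ is treated with probability $g_G(x)$, and the welfare gain is $V^K(G)$, where

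$$g_G(x)=\min\Big\{1,\frac{K}{P_X(G)}\Big\}1\{x\in G\},\qquad V^K(G)=E[\tau(X)g_G(X)].$$

Given a class $\mathcal G$ of candidate policies, the regret of a rule $\hat G$ is

$$R_P(\hat G)=\sup_{G\in\mathcal G}V^K(G)-E_{P^n}V^K(\hat G).$$

Write $E_n$ for the sample average, $P_{X,n}$ for the empirical covariate distribution, and $V_n(G)=E_n[S1\{X\in G\}]$. The EWM rules for known and unknown $P_X$ are

$$\tilde G^K\in\arg\max_{G\in\mathcal G}E_n[Sg_G(X)],\qquad \hat G^K\in\arg\max_{G\in\mathcal G}\min\Big\{1,\frac K{P_{X,n}(G)}\Big\}V_n(G).$$

For $K=1$ both reduce to the basic EWM rule. KT show that its maximum regret has the optimal order $\sqrt{v/n}$ over a class of VC-dimension $v$. Their upper and lower bounds differ by a large constant, so they cannot exclude a rule that achieves the same guarantee with a fraction of the sample. For $K<1$, their upper bound (Theorem D.1) grows like $1/K$, and no lower bound is given. Their conclusion leaves open whether EWM has the lowest asymptotic maximum regret, whether it is admissible, and whether it is Bayes.

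The main result, Theorem 2.1, determines minimax regret when $K$ is small. The usual analysis of EWM bounds regret by the largest estimation error in the class. Under scarcity this bound is exact to first order, and no rule improves on it, even a rule that may leave $\mathcal G$. The result needs no geometric structure or symmetry, and it lets $v$ grow with $n$.

Theorem 2.2 evaluates the worst case over covariate distributions and shows that KT's rule $\hat G^K$ attains it. Theorems 2.3 and 2.4 settle admissibility and Bayes optimality of the basic rule.

### 1.1 Related Literature

Exact minimax regret is known for a choice between two treatments and for separate choices in finitely many cells (Stoye, 2009; Hirano and Porter, 2009; Tetenov, 2012). Kontorovich and Pinelis (2019) give the counterpart in classification. For general VC classes, KT and Athey and Wager (2021) obtain bounds that match up to constants. Capacity and budget constraints are studied by Bhattacharya and Dupas (2012), Sun (2021), and Casacuberta and Hardt (2026), among others. To my knowledge, the exact constant for general classes under a capacity constraint has not been determined.

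Constants of the form $\sqrt{2\log N}$ are familiar from scan statistics. Arias-Castro, Donoho and Huo (2005) and Butucea and Ingster (2013) find sharp detection boundaries for particular families of sets. Addario-Berry et al. (2010) study general families. These papers plant a signal of constant height on a random set. Here the height varies within the set, and its distribution is built from the maximizer of the noise. This is what allows arbitrary classes and covariate distributions.

The proofs borrow several devices:

- The lower bound uses the planting argument of Achlioptas and Coja-Oghlan (2008), in the Bayesian form of Mossel et al. (2022). It also uses an energy increment as in Frieze and Kannan (1999).
- The count of small sets is a version of the shallow-cell complexity of Chan et al. (2012). Lemma A.1 is a form of the shallow packing lemma (Dutta, Ezra and Ghosh, 2016; Mustafa, 2016).
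- The Gaussian approximation adapts the interpolation in Chernozhukov, Chetverikov and Kato (2013).

For unrestricted nonparametric models, admissibility of sample analog estimators goes back to Meeden, Ghosh and Vardeman (1985). Their link with Dirichlet priors goes back to Ferguson (1973). Ye (2026) derives convergence rates for nonparametric Bayesian policy learning. Section 2.4 differs in that every distribution in the model must respect the known propensity score.

## 2 Optimality Properties of EWM

### 2.1 Setup and Assumptions

The first assumption is KT's.

**Assumption 2.1.**

- *(UCF)* $(Y_0,Y_1)$ is independent of $D$ given $X$.
- *(BO)* Outcomes lie in $[-M/2,M/2]$.
- *(SO)* $e(x)\in[\kappa,1-\kappa]$ for all $x$, where $0<\kappa\le1/2$.
- *(VC)* $\mathcal G$ is countable and has VC-dimension $v$, with $1\le v<\infty$.

Let $\mathcal P(M,\kappa)$ be the distributions satisfying the first three conditions. Let $\mathcal P(P_X,e)$ be those among them with a given covariate distribution and propensity score. Put

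$$L=\log(1/K),\qquad\Lambda=vL.$$

**Assumption 2.2.** *(Scarcity)* As $n\to\infty$, $K\to0$ and $nK/\Lambda\to\infty$. The constants $M$ and $\kappa$ are fixed.

The class $\mathcal G$, its dimension, $P_X$ and $e$ may all change arbitrarily with $n$. The remainders below are therefore uniform in these objects. Infima over $\hat G$ range over all measurable rules. These rules may randomize, may use $e$, and may return sets outside $\mathcal G$. If the maximum defining $\tilde G^K$ is not attained, any set within $M/n$ of the supremum may be used.

Define

$$\sigma^2(x)=\frac{M^2}{4e(x)(1-e(x))},\qquad\bar\sigma^2=\frac{M^2}{4\kappa(1-\kappa)}.$$

Then $E[S^2\mid X]\le\sigma^2(X)\le\bar\sigma^2$.

### 2.2 Exact Minimax Regret

Let $\mathbb G$ be the centered Gaussian process with covariance

$$E[\mathbb G(f)\mathbb G(f')]=K^{-1}E[\sigma^2(X)f(X)f'(X)],$$

and set

$$w=E\sup_{G\in\mathcal G}\mathbb G(g_G).$$

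Up to Gaussian approximation, $w\sqrt{K/n}$ is the gain that the best-looking policy appears to deliver when the treatment has no effect and outcomes are as noisy as possible. It depends only on $(\mathcal G,P_X,e,M,K)$, so it is determined before any outcome is observed.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, both*

$$\inf_{\hat G}\sup_{P\in\mathcal P(P_X,e)}R_P(\hat G)\qquad\text{and}\qquad\sup_{P\in\mathcal P(P_X,e)}R_P(\tilde G^K)$$

*equal* $\sqrt{K/n}\,\big(w+o(\sqrt\Lambda)\big)$.

One always has $w=O(\sqrt\Lambda)$. Whenever $w$ has this order, the ratio of the maximum regret of EWM to the minimax regret tends to one.

The idea of the lower bound is as follows. Nature simulates an experiment in which the treatment has no effect and finds the policy that looks best. She then turns the pattern of noise inside that policy, coarsened and slightly shrunk, into the true treatment effect. Any part of this pattern is planted at a given place no more often than chance would produce it there. The real experiment therefore cannot locate any substantial part of it. The best policy gains almost $w\sqrt{K/n}$, and every data-based rule gains almost nothing. Section A.2 gives the proof.

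**Remark 2.1.** The formula fails without scarcity. For $K=1$, $e\equiv1/2$ and a choice between treating everyone and no one, $w\approx0.40M$. Asymptotic minimax regret is then about $0.17M/\sqrt n$ (Stoye, 2009; Tetenov, 2012).

### 2.3 Unknown Covariate Distribution

Let $\Phi(N,k)$ be the largest number of subsets of size at most $k$ that $\mathcal G$ picks out from a set of at most $N$ points. Define

$$s_K=\frac{\log\Phi(km,k)}{\log(1/K)},\qquad m=\lceil1/K\rceil,\quad k=v\lceil\sqrt L\,\rceil.$$

Sauer's lemma gives $s_K\le v(1+o(1))$. The class of all sets with at most $v$ points attains this bound.

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, both*

$$\inf_{\hat G}\sup_{P\in\mathcal P(M,\kappa)}R_P(\hat G)\qquad\text{and}\qquad\sup_{P\in\mathcal P(M,\kappa)}R_P(\hat G^K)$$

*equal*

$$\bar\sigma\sqrt{\frac{2K\log(1/K)}n}\,\Big(\sqrt{s_K}+o(\sqrt v)\Big).$$

Suppose a fixed class can single out each point of arbitrarily large finite sets. Then $s_K\ge1$, so $\hat G^K$ is asymptotically minimax, including the constant. For finite classes and one-dimensional thresholds, $s_K\to0$, and the theorem says only that regret is of smaller order.

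KT's application uses linear eligibility scores, which define half-spaces, and quadrant rules, which place a one-sided threshold on each covariate. Take their parameters to be rational.

**Corollary 2.1.** *For linear eligibility scores or quadrant rules in a fixed number $d\ge2$ of covariates, the minimax regret and the maximum regret of $\hat G^K$ are both asymptotic to*

$$\bar\sigma\sqrt{\frac{2\lfloor d/2\rfloor K\log(1/K)}n}.$$

*For linear scores, their ratio also tends to one if $d$ grows with $n$.*

**Remark 2.2.** For these classes, holding the loss per available place below a small $\delta$ requires

$$n\sim\frac{2\bar\sigma^2\lfloor d/2\rfloor\log(1/K)}{K\delta^2}.$$

The VC-dimension of linear scores, $d+1$, overstates this requirement by a factor of at least two. A third covariate costs nothing to first order, while a fourth doubles the required sample.

**Remark 2.3.** The proof also gives, for every $n$ and every $K\in(0,1]$,

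$$\sup_{P\in\mathcal P(M,\kappa)}R_P(\hat G^K)\le C_\kappa M\sqrt{Kv(1+L)/n}.$$

This replaces the factor $1/K$ in KT's Theorem D.1 by $\sqrt{K(1+\log(1/K))}$.

### 2.4 Admissibility and Bayes Optimality

Now let $K=1$ and drop Assumption 2.2. Fix $n$ and $e$. Enumerate $\mathcal G$ in any order, and let $\hat G_{EWM}$ be the first maximizer of $V_n$. The next two results do not need a finite VC-dimension.

**Theorem 2.3.** *Suppose a rule has expected welfare at least that of $\hat G_{EWM}$ under every $P\in\mathcal P(M,\kappa)$ with propensity score $e$. Then, after every sample, it treats each $x$ with probability $1\{x\in\hat G_{EWM}\}$. In particular, $\hat G_{EWM}$ is admissible, even among rules that may leave $\mathcal G$.*

Regression adjustment can therefore improve on EWM at many distributions, but it cannot do so at all of them.

**Theorem 2.4.** *For every $a>0$ there is a proper prior on the distributions in $\mathcal P(M,\kappa)$ with propensity score $e$ such that, for all $n$ and all $G$,*

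$$E[V^1(G)\mid\text{data}]=\frac n{n+a}V_n(G).$$

*Hence, among rules with values in $\mathcal G$, a rule is Bayes if and only if it maximizes empirical welfare almost surely.*

## 3 Conclusion

For a scarce treatment, the unavoidable welfare loss equals, to first order, the apparent gain that noise alone would produce. EWM attains this loss without tuning. Without a capacity constraint, EWM is admissible and Bayes at every sample size.

The exact constants are limits as $K\to0$, and the proofs give no useful rate for the remainders. KT's question about the constant at a fixed $K$, including $K=1$, is not settled here. Neither is the admissibility of the rationed rule. The propensity score has been taken as known throughout.

## A Lemmas and Proofs

### A.1 Notations and Basic Lemmas

Rescale so that $M=1$. The letter $C$ denotes constants that depend only on $\kappa$. Fix $\varepsilon\in(0,1/2)$, which is sent to zero after $n\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on $\varepsilon$. Inequalities involving $\Lambda$ are asserted for large $n$. Write

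$$\nu(f)=(E_n-E)f,\qquad\rho=\sqrt{\Lambda/(nK)}\to0.$$

The remainders in Theorems 2.1 and 2.2 are $o(K\rho)$.

**Lemma A.1.** *Let $Q$ be a probability measure and let $\delta\in(0,1]$. Suppose the members of $\mathcal A\subset\mathcal G$ satisfy $Q(G)\le p$, and $Q(G\triangle H)\ge\delta$ for $G\ne H$. With $N=\lceil16v/\delta\rceil$,*

$$|\mathcal A|\le2\Phi(N,4Np)\qquad\text{and}\qquad|\mathcal A|\le(100/\delta)^v.$$

*Proof.* It suffices to treat finite $\mathcal A$. Haussler, Littlestone and Warmuth (1994) construct a deterministic predictor with the following property. Given $N$ independent draws from $Q$, labelled by any $G\in\mathcal A$, it returns a set $\check G$ with $EQ(\check G\triangle G)\le2v/(N+1)$.

By Markov's inequality, with probability at least $1/2$ both $Q(\check G\triangle G)<\delta/2$ and $G$ contains at most $4Np$ draws. Some sample therefore has both properties for at least half of $\mathcal A$. These sets label the sample differently, because equal labels give the same $\check G$ and would contradict separation. This proves the first bound. Sauer's lemma gives the second. □

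**Lemma A.2.** *Let $\mathcal F$ be a countable family of functions $(tS+u)1_G+(t'S+u')1_H$, with $G,H\in\mathcal G$ and coefficients in $[-1,1]$. If $Ef^2\le C\gamma$ on $\mathcal F$ for some $\gamma\in(0,1]$, then*

$$\Big(E\sup_{\mathcal F}|\nu(f)|^2\Big)^{1/2}\le C\sqrt{\frac{v\gamma\log(3/\gamma)}n}+C\frac{v\log(3/\gamma)}n.$$

*Proof.* The family is bounded by $C$. By Lemma A.1, its $L_2(Q)$ covering numbers at radius $\eta\le1$ are at most $(C/\eta)^{Cv}$ for every $Q$. For such families, Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014) gives the stated bound for $E\sup|\nu|$. Bousquet's (2002) inequality, stated as Lemma A.6 in KT, bounds the $L_2$ norm of $(\sup|\nu|-E\sup|\nu|)_+$ by $C\sqrt{(\gamma+E\sup|\nu|)/n}+C/n$. □

Let $\mathcal N$ consist of $\emptyset$ and a maximal $\varepsilon K$-separated subfamily of $\{G\in\mathcal G:P_X(G)\le K/\varepsilon\}$. If $P_X(G)\le K/\varepsilon$, choose $\bar G\in\mathcal N$ with $P_X(G\triangle\bar G)\le\varepsilon K$. Otherwise put $\bar G=\emptyset$. Let $w_\varepsilon=E\max_{G\in\mathcal N}\mathbb G(g_G)$.

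**Lemma A.3.**

1. $\log|\mathcal N|\le2\Lambda$ *and* $|\mathcal N|\le3\Phi(km,k)$.
2. $E(g_G-g_{\bar G})^2\le4\varepsilon K$. *If $P_X(G)\le K/\varepsilon$, then also $E|g_G-g_{\bar G}|\le2\varepsilon K$.*
3. $|w-w_\varepsilon|\le C\sqrt{\varepsilon\Lambda}$ *and* $w\le C\sqrt\Lambda$.

*Proof.* Part 1 follows from Lemma A.1, since $L\to\infty$ and $k/v\to\infty$.

For part 2, if $P_X(G)>K/\varepsilon$ then $Eg_G^2=K^2/P_X(G)<\varepsilon K$. Otherwise use the following bound, valid for sets $A,B$ with probabilities $p\le q$:

$$|g_A-g_B|\le1_{A\triangle B}+\frac{q-p}{p\vee K}1_A.$$

For part 3, the variables $\mathbb G(g_G-g_{\bar G})$ have standard deviation at most $C\sqrt\varepsilon$. Their covering numbers at radius $\eta$ are at most $(C/(\eta\sqrt K))^{Cv}$. Dudley's entropy integral gives $w\le w_\varepsilon+C\sqrt{\varepsilon\Lambda}$. Adding $\emptyset$ to $\mathcal G$ raises $w$ by at most $\bar\sigma$, so $w_\varepsilon\le w+\bar\sigma$. Finally, $w_\varepsilon\le\bar\sigma\sqrt{2\log|\mathcal N|}$. □

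### A.2 Proof of Theorem 2.1

#### Upper bound

For each fixed $G$,

$$V^K(G)-V^K(\tilde G^K)\le\nu(Sg_{\tilde G^K})-\nu(Sg_G)+1/n,$$

and $\nu(Sg_G)$ has mean zero. Lemmas A.2 and A.3 then give

$$R_P(\tilde G^K)\le E\max_{G\in\mathcal N}\nu(Sg_G)+C\sqrt\varepsilon K\rho+o(K\rho).\tag{A.1}$$

Let $\xi_i$ be the vector with coordinates $(S_ig_G(X_i)-E[Sg_G])/n$, for $G\in\mathcal N$. Then $|\xi_{iG}|\le C/n$ and $E|\xi_{iG}|^3\le CK/n^3$. Let $\Gamma$ be an independent centered Gaussian vector with the covariance of $\sum_i\xi_i$. Set

$$\beta=n\rho^{2/3}\le n,\qquad F(y)=\beta^{-1}\log\sum_{G\in\mathcal N}\exp(\beta y_G).$$

The function $F$ differs from the maximum by at most $2\Lambda/\beta=2K\rho^{4/3}$. Its third derivative is $\beta^2$ times a third cumulant under the probability weights $q_G(y)\propto\exp(\beta y_G)$. Hence

$$|D^3F(y)[a,b,c]|\le C\beta^2\sum_Gq_G(y)\big(|a_G|^3+|b_G|^3+|c_G|^3\big).$$

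Put $y_t=\sqrt t\sum_i\xi_i+\sqrt{1-t}\,\Gamma$, and let $\xi_i'$ be an independent copy of $\xi_i$. Gaussian integration by parts gives

$$\frac d{dt}EF(y_t)=\frac12\sum_iE\Big\{t^{-1/2}DF(y_t)[\xi_i]-D^2F(y_t)[\xi_i',\xi_i']\Big\}.$$

Expand the $i$th term around $y_t-\sqrt t\,\xi_i$, which is independent of $(\xi_i,\xi_i')$. The first-order term has mean zero, and the second-order terms cancel. Along the expansion the weights $q_G$ change by at most a factor $C$, because $\beta\le n$. The remainder therefore has mean at most $C\beta^2K/n^3$.

Summing over $i$ and integrating over $t$ shows that the expected maximum in (A.1) is at most $E\max_G\Gamma_G+CK\rho^{4/3}$. Moreover,

$$\operatorname{Var}\big(S(g_G-g_H)\big)\le E[\sigma^2(X)(g_G-g_H)^2].$$

The Sudakov–Fernique inequality gives $E\max_G\Gamma_G\le\sqrt{K/n}\,w_\varepsilon$. All these bounds are uniform over $\mathcal P(P_X,e)$. Apply Lemma A.3 and let $\varepsilon\to0$.

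#### Lower bound

Let $\mu(dx)=\sigma^2(x)P_X(dx)/K$. Norms and inner products below are those of $L_2(\mu)$. The process $\mathbb G$ is isonormal on this space, and $\|g_A\|\le\bar\sigma$ for every measurable $A$. Set

$$\zeta=\varepsilon^3/200,\qquad J=\lceil16/\zeta^2\rceil.$$

**Step 1: construction of the prior.** Each $G\in\mathcal N$ has $\mu(G)\le\bar\sigma^2/\varepsilon$. Apply Lemma A.1 to the normalized restriction of $\mu$ to $G$. This yields $\mathcal B_G\subset\mathcal G$, of size $\exp(O(v))$, such that every $H\in\mathcal G$ has some $B\in\mathcal B_G$ with

$$\mu\big(G\cap(H\triangle B)\big)\le\varepsilon^2\zeta^2.\tag{A.2}$$

Call a subspace *simple* if, for some $G\in\mathcal N$, it is spanned by the indicators of the cells into which at most $J$ members of $\mathcal B_G$ cut $G$. There are at most $\exp(3\Lambda)$ simple subspaces, each of dimension at most $2^J$.

For a finite-dimensional subspace $U$, define $z_U\in U$ by $\langle z_U,f\rangle=\mathbb G(f)$ for all $f\in U$. If $\dim U\le\Lambda$, Gaussian concentration gives

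$$\Pr\big(\|z_U\|>(1+t)\sqrt\Lambda\big)\le\exp(-t^2\Lambda/2).\tag{A.3}$$

Let $\Omega$ be the event that $\|z_U\|\le4\sqrt\Lambda$ for every simple $U$. Then $\Pr(\Omega^c)\le\exp(-\Lambda)$.

On $\Omega$, let $G$ maximize $\mathbb G(g_G)$ over $\mathcal N$. Start from the span $U$ of $1_G$. Refine its partition by a member of $\mathcal B_G$ whenever doing so raises $\|z_U\|^2$ by more than $\zeta^2\Lambda$, using a fixed order to make choices. Since $J\zeta^2\ge16$, the procedure stops after fewer than $J$ refinements. With the final $U$, define

$$\theta=\min\big\{\max(z_U,0),\ \sqrt\Lambda/\varepsilon\big\}.$$

Off $\Omega$, set $(G,\theta)=(\emptyset,0)$. Let $\pi$ be the law of $(G,\theta)$. The function $\theta$ vanishes outside $G$, and $\|\theta\|\le4\sqrt\Lambda$.

On $\Omega$ we have $g_G\in U$, $0\le g_G\le1$ and $z_U-\theta\le\varepsilon z_U^2/\sqrt\Lambda$. Thus

$$\langle\theta,g_G\rangle\ge\mathbb G(g_G)-16\varepsilon\sqrt\Lambda.$$

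By Cauchy–Schwarz, $\Omega^c$ contributes $o(\sqrt\Lambda)$ to $w_\varepsilon$. Lemma A.3 now gives

$$E_\pi\langle\theta,g_G\rangle\ge w-C\sqrt{\varepsilon\Lambda}.\tag{A.4}$$

**Step 2: no pattern is planted too often.** For fixed $H\in\mathcal G$ and fixed $f$ with $\|f\|\le4\sqrt\Lambda$,

$$\pi\big(\|\theta1_H-f\|\le\zeta\sqrt\Lambda\big)\le2\exp\big(-\|f\|^2/2+32\zeta\Lambda\big).\tag{A.5}$$

This is trivial if $\|f\|\le\zeta\sqrt\Lambda$. Otherwise the event in (A.5) is contained in $\Omega$. On that event, take $B$ as in (A.2), let $U'$ be the refinement of $U$ by $B$, and put $u=\theta1_B$. Then $U'$ is simple, $u\in U'$, and $\|u-f\|\le2\zeta\sqrt\Lambda$.

The stopping rule gives $\|z_{U'}-z_U\|\le\zeta\sqrt\Lambda$. Also $z_U\theta\ge\theta^2$ pointwise. Therefore

$$\mathbb G(u)=\langle z_{U'},u\rangle\ge\|u\|^2-4\zeta\Lambda\ge\|f\|^2-20\zeta\Lambda.$$

Apply (A.3) with $t=5$ to every subspace spanned by $f$ and a simple subspace. Outside an event of probability $\exp(-8\Lambda)\le\exp(-\|f\|^2/2)$,

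$$|\mathbb G(u-f)|\le6\sqrt\Lambda\,\|u-f\|\le12\zeta\Lambda.$$

In that case $\mathbb G(f)\ge\|f\|^2-32\zeta\Lambda$. Since $\Pr(\mathbb G(f)\ge x)\le\exp(\|f\|^2/2-x)$, inequality (A.5) follows.

**Step 3: the experiment.** Under $P_0$, let $X\sim P_X$, let $D$ have propensity score $e$, and let $Y=\pm1/2$ with equal probability, independently of $(X,D)$. Then $E_0[S\mid X,D]=0$ and $E_0[S^2\mid X]=\sigma^2(X)$.

For $0\le f\le\sqrt\Lambda/\varepsilon$, put $a_f=(1-\varepsilon)f/\sqrt{nK}$. Let $P_f$ have density $1+a_f(X)S$ with respect to $P_0$. Because $|a_fS|\le C\rho/\varepsilon\to0$, this is a probability distribution. It has the same law of $(X,D)$ as $P_0$. Drawing the potential outcomes from its conditional outcome laws, independently of $D$ given $X$, places it in $\mathcal P(P_X,e)$.

The treatment effect under $P_f$ is $a_f\sigma^2$. Hence, for every measurable $A$,

$$V^K(A)=(1-\varepsilon)\sqrt{K/n}\,\langle f,g_A\rangle.\tag{A.6}$$

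Let $\ell_f$ be the likelihood ratio of the whole sample, and let $E_\theta$ denote expectation under $P_\theta^n$. For one observation,

$$E_0\frac{(1+a_\theta S)(1+a_{\theta'}S)}{1+a_fS}=1+E_0\frac{(a_\theta-a_f)(a_{\theta'}-a_f)S^2}{1+a_fS}.$$

Consequently,

$$E_\theta[\ell_{\theta'}/\ell_f]\le\exp\Big(2\int|\theta-f|\,|\theta'-f|\,d\mu\Big).\tag{A.7}$$

A second-order expansion of $(1+x)^\varepsilon$ gives, uniformly over $\|f\|\le4\sqrt\Lambda$,

$$E_\theta[\ell_f^\varepsilon]\le\exp\Big\{\varepsilon(1-\varepsilon)^2\Big(\langle\theta,f\rangle-\frac{1-\varepsilon}2\|f\|^2\Big)+o(\Lambda)\Big\}.\tag{A.8}$$

The remainder in the exponent is $O(\rho\|f\|^2)$.

**Step 4: the data do not locate the effect.** Draw $(G,\theta)\sim\pi$, then the sample from $P_\theta^n$, and then $(G',\theta')$ from the posterior. The two pairs are exchangeable. Consider the event

$$\mathcal E=\Big\{\|\theta'1_G\|\ge\max\big(\|\theta1_{G'}\|,\ \varepsilon\sqrt\Lambda\big)\Big\}.$$

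Since $\langle\theta,\theta'\rangle\le\|\theta1_{G'}\|\,\|\theta'1_G\|$, exchangeability gives

$$\Pr\big(\langle\theta,\theta'\rangle\ge\varepsilon^2\Lambda\big)\le2\Pr(\mathcal E).\tag{A.9}$$

To show that $\Pr(\mathcal E)\to0$, fix $(G,\theta)$. The event is empty if $G=\emptyset$, so assume otherwise.

Each $\theta'$ is a function of the indicators of at most $J+1$ members of $\mathcal G$, with values in $[0,\sqrt\Lambda/\varepsilon]$. Approximate these sets inside $G$ by Lemma A.1, and round the values to multiples of a small constant times $\sqrt\Lambda$. Since $\mu(G)=O(1)$, this splits the pairs $(G',\theta')$ in $\mathcal E$ into $\exp(O(v))$ classes, within each of which $\theta'1_G$ varies by at most $\zeta\sqrt\Lambda$ in norm.

Take one class $\mathcal C$, choose a member $(G'',\theta'')$, and put $f=\theta''1_G$. By the definition of $\mathcal E$,

$$\|f\|\ge\varepsilon\sqrt\Lambda,\qquad\langle\theta,f\rangle=\langle\theta1_{G''},f\rangle\le\|f\|^2.$$

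Let $\ell_{\mathcal C}=\int_{\mathcal C}\ell_{\theta'}\,d\pi$. The function $\theta-f$ vanishes outside $G$ and has norm at most $8\sqrt\Lambda$. Thus (A.5) and (A.7) give

$$E_\theta[\ell_{\mathcal C}/\ell_f]\le2\exp\big(-\|f\|^2/2+48\zeta\Lambda\big).$$

Since $(1-\varepsilon)^2(1+\varepsilon)\le1-\varepsilon$, inequality (A.8) gives

$$E_\theta[\ell_f^\varepsilon]\le\exp\big(\varepsilon(1-\varepsilon)\|f\|^2/2+o(\Lambda)\big).$$

Put $t=\varepsilon/(1+\varepsilon)$. By Hölder's inequality,

$$\begin{aligned}E_\theta[\ell_{\mathcal C}^{\,t}]&\le\big(E_\theta[\ell_{\mathcal C}/\ell_f]\big)^t\big(E_\theta[\ell_f^\varepsilon]\big)^{1-t}\\&\le\exp\big\{t(-\varepsilon\|f\|^2/2+48\zeta\Lambda)+o(\Lambda)\big\}\\&\le\exp\big\{-t\varepsilon^3\Lambda/4+o(\Lambda)\big\}.\end{aligned}$$

Let $\ell_{\mathcal E}=\sum_{\mathcal C}\ell_{\mathcal C}$. There are $\exp(o(\Lambda))$ classes, and $\ell_{\mathcal E}^{\,t}\le\sum_{\mathcal C}\ell_{\mathcal C}^{\,t}$. Hence $\ell_{\mathcal E}\to0$ in probability, uniformly in $(G,\theta)$.

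The marginal law of the sample has density $\bar\ell=\int\ell_{\theta'}\,d\pi$ with respect to $P_0^n$. It follows that $\Pr(\bar\ell\le x)\le x$ for all $x>0$. Given $(G,\theta)$ and the sample, the probability of $\mathcal E$ is $\ell_{\mathcal E}/\bar\ell\le1$. This ratio tends to zero in probability, so $\Pr(\mathcal E)\to0$.

**Step 5: conclusion.** Let $\bar\theta=E[\theta\mid\text{data}]$. By (A.9) and the bound $\langle\theta,\theta'\rangle\le16\Lambda$,

$$E\|\bar\theta\|^2=E\langle\theta,\theta'\rangle\le(\varepsilon^2+o(1))\Lambda.$$

For any rule $\hat G$, therefore,

$$E\langle\theta,g_{\hat G}\rangle=E\langle\bar\theta,g_{\hat G}\rangle\le\bar\sigma(\varepsilon+o(1))\sqrt\Lambda.$$

Under $P_\theta$, the best gain in $\mathcal G$ is at least $V^K(G)$. This also holds when $G=\emptyset$, since then $\theta=0$. By (A.4) and (A.6), the prior average of the regret of $\hat G$ is at least

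$$(1-\varepsilon)\sqrt{K/n}\,\big(w-C\sqrt{\varepsilon\Lambda}\big).$$

Use $w\le C\sqrt\Lambda$ and let $\varepsilon\to0$. □

### A.3 Proofs of Theorem 2.2 and Corollary 2.1

#### Upper bound

For $G\in\mathcal G$, write $p=P_X(G)$, $\hat p=P_{X,n}(G)$ and $b_G=V^K(G)/K\in[-1,1]$. Put $f_{G,u}=(S-ub_G)g_G$.

There is a data-dependent $u\in[0,1]$ with $\hat p\vee K-p\vee K=u(\hat p-p)$. The criterion maximized by $\hat G^K$ then satisfies

$$\frac{KV_n(G)}{\hat p\vee K}-V^K(G)=\frac{p\vee K}{\hat p\vee K}\,\nu(f_{G,u}).\tag{A.10}$$

Since $b_GE[S1_G]=b_G^2(p\vee K)\ge b_G^2p$, we have $E[(S-ub_G)^21_G]\le E[S^21_G]$ for every fixed $u\in[0,1]$. Hence

$$Ef_{G,u}^2\le\bar\sigma^2K.\tag{A.11}$$

Define

$$\Delta=K^{-1}\sup_G|\nu(g_G)|,\qquad T=\sup_{G,\,u\in\{0,1\}}\nu(f_{G,u})_+,\qquad T_G=\max_{u\in\{0,1\}}|\nu(f_{G,u})|.$$

The endpoints of $[0,1]$ suffice because $\nu(f_{G,u})$ is affine in $u$. When $\Delta\le1/2$, the ratio in (A.10) is at most $1+2\Delta$. For each fixed $G$, therefore,

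$$V^K(G)-V^K(\hat G^K)\le\big[(1+2\Delta)T+2T_G\big]1\{\Delta\le\tfrac12\}+2K\,1\{\Delta>\tfrac12\}.\tag{A.12}$$

Lemma A.2 gives $E\Delta^2\le C\rho^2$ and $ET^2\le CK^2\rho^2$. Also $ET_G\le C\sqrt{K/n}=o(K\rho)$. The Cauchy–Schwarz and Markov inequalities now yield

$$R_P(\hat G^K)\le ET+o(K\rho).$$

By Lemma A.3, $|b_G-b_{\bar G}|\le2\varepsilon$ whenever $P_X(G)\le K/\varepsilon$. It follows that $E(f_{G,u}-f_{\bar G,u})^2\le C\varepsilon K$ for all $G$. Apply Lemma A.2 to these differences. On $\mathcal N$, apply Bernstein's maximal inequality with the variance bound (A.11). The result is

$$ET\le\bar\sigma\sqrt{\frac{2K\log(2|\mathcal N|)}n}+C\sqrt\varepsilon K\rho+o(K\rho).$$

Since $\log(2|\mathcal N|)\le s_KL+\log6$, letting $\varepsilon\to0$ proves the upper bound.

For Remark 2.3, the right side of (A.12) is at most $2T+2T_G+4K\Delta$ for every $n$ and $K$. Apply Lemma A.2 with $\gamma=K$, and use $R_P\le2K$ when $nK<v(1+L)$.

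#### Lower bound

Take $e\equiv\kappa$. By Theorem 2.1, it suffices to find $P_X$ with

$$w\ge\bar\sigma\sqrt{2s_KL}-o(\sqrt\Lambda).$$

Choose a point set attaining $\Phi(km,k)$, and call the counted subsets *traces*. If the set has at most $2k$ points, then $s_KL=O(k)=o(\Lambda)$ and there is nothing to prove. Otherwise some point belongs to at most half of the traces. Discard those traces, and add labelled copies of that point until there are $km$ labelled points.

Split these points at random into $k$ blocks of size $m$. A given trace meets each block at most once with probability at least $m^k/\binom{km}k\ge\exp(-k)$. Fix a split for which at least this fraction of the traces do so, and keep only those traces. Each is a word of length $k$, whose $i$th letter is either a point of block $i$ or a blank.

Arrange the words in a prefix tree and prune it from the bottom up. At depth $i-1$, group the nodes by their number of children, rounded down to a power of two. Keep the group with the most leaves, and trim each of its nodes to exactly that power of two, $d_i$. All subtrees below have equal size by induction. Each level therefore costs a factor of at most $2(1+\log_2(m+1))$ in the number of leaves. Hence

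$$h:=\sum_{i=1}^k\log d_i\ge s_KL-O(k\log L)=s_KL-o(\Lambda).$$

If $h=0$ there is again nothing to prove. Otherwise give each labelled point of block $i$ probability $(\log d_i)/(mh)$. This defines $P_X$. A set $G$ with a retained trace has $P_X(G)\le1/m\le K$, so $g_G=1_G$. For these sets, $\mathbb G(1_G)$ is a sum of independent normal variables attached to the points of the trace. The variables in block $i$ have variance $\bar\sigma^2(\log d_i)/(mKh)$.

Descend the tree by choosing at each level the child with the largest variable, counting a blank as zero. The variables in each block are independent of the earlier choices. The expected maximum of $d$ independent standard normals, at most one of which is replaced by zero, is at least $\sqrt{2\log d}-C$. Thus

$$w\ge\frac{\bar\sigma}{\sqrt{mK}}\sum_i\sqrt{\frac{\log d_i}h}\Big(\sqrt{2\log d_i}-C\Big)\ge\frac{\bar\sigma}{\sqrt{mK}}\big(\sqrt{2h}-C\sqrt k\big).$$

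Since $mK\to1$ and $k=o(\Lambda)$, the proof is complete. □

#### Proof of Corollary 2.1

For fixed $d$, half-spaces cut $O(N^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ subsets of size at most $k$ from $N$ points in $\mathbb R^d$ (Clarkson and Shor, 1989). General position is no restriction, because a small perturbation preserves every such subset. Conversely, for points on the moment curve $(t,\dots,t^d)$, every subset of size $\lfloor d/2\rfloor$ is cut off by a half-space.

Hence $s_K\ge\lfloor d/2\rfloor$ always, and $s_K\to\lfloor d/2\rfloor$ for fixed $d$. As $\lfloor d/2\rfloor\ge v/4$, the claim for growing $d$ also follows.

For quadrant rules, fix one of the $2^d$ orientations and let $r_j$ denote the rank of a point in coordinate $j$. As in Pach and Tardos (2013),

$$r_j\le t_j\ \text{ for all }j\quad\Longleftrightarrow\quad\sum_j(d+1)^{r_j-t_j}\le d.$$

The upper bound for half-spaces therefore applies. For the lower bound, place the points $(j,m+1-j)$, $j\le m$, in each of $\lfloor d/2\rfloor$ disjoint coordinate planes. Quadrant rules can select any one point from each plane, which gives $m^{\lfloor d/2\rfloor}$ traces. □

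### A.4 Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* Fix a sample and a point $x_0$. Let $\mathcal X_0$ consist of $x_0$ and the observed covariates. Let $\mathcal Y_0$ consist of $\pm1/2$, the observed outcomes, and their negatives. Let $H_1,\dots,H_r$ be, in order, the members of $\mathcal G$ that are the first to have their trace on $\mathcal X_0$. On any sample from $\mathcal Y_0\times\{0,1\}\times\mathcal X_0$, the rule $\hat G_{EWM}$ is the first maximizer among the $H_j$.

Put $\chi_j=2\cdot1_{H_j}-1$. Under $P_j$, let $X$ be uniform on $\mathcal X_0$, let $D$ have propensity score $e$, and let

$$P_j(Y=y\mid D=d,X=x)\propto\exp\{t\chi_j(x)S(y,d,x)\},\qquad y\in\mathcal Y_0.$$

The score is odd in $y$ and $\mathcal Y_0$ is symmetric, so the normalizing constants do not depend on $j$. Give $P_j$ prior weight proportional to $\exp(-j\sqrt t)$. Its posterior weight is then proportional to

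$$\exp\{2tnV_n(H_j)-j\sqrt t\}.$$

As $t\to\infty$, the posterior concentrates on the first maximizer, and the treatment effect under $P_j$ tends to $\chi_j$. There are finitely many samples. So for one large $t$, after every such sample, the posterior mean of $\tau(x)$ is positive on $\mathcal X_0\cap\hat G_{EWM}$ and negative on the rest of $\mathcal X_0$.

Each of these samples has positive probability. Any rule with prior expected welfare at least that of $\hat G_{EWM}$ must therefore agree with it on $\mathcal X_0$ after each of them. This includes the sample and the point $x_0$ fixed at the start. □

*Proof of Theorem 2.4.* Let $Q_0$ be a distribution of $(X,U)$ under which $U$ is uniform on $[-1/2,1/2]$ and independent of $X$. Draw $Q$ from the Dirichlet process with base measure $aQ_0$. Given $Q$, let $(X,U)\sim Q$, assign $D$ with probability $e(X)$, and set

$$Y_1=e(X)U,\qquad Y_0=-(1-e(X))U.$$

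This distribution belongs to the model, and $S=U=Y_1-Y_0$ whichever treatment is assigned. The sample thus reveals each $(X_i,U_i)$, and the $D_i$ carry no further information about $Q$.

By Ferguson (1973), the posterior mean of $Q$ is $(aQ_0+\sum_i\delta_{(X_i,S_i)})/(a+n)$. Integrating $u1\{x\in G\}$ against it gives $nV_n(G)/(n+a)$. □
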